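# A square-root threshold for the berth allocation problem with tides

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *berth allocation problem with tides*, $n$ ships, all available from the start, are served on $m$ identical berths, and every stay must begin and end in a high-tide period. We determine the exponent of the best additive approximation for this problem, counted in late ships. For arbitrary tide tables and attention times, a deterministic polynomial-time algorithm finishes all but $O(\sqrt{n/m}\,\log^2 n+\log^3 n)$ ships by the optimal makespan, without additional berths. Achieving $(n/m)^{1/2-\varepsilon}$ is NP-hard for each fixed $m$, and for $m=\Theta(n^\alpha)$ with rational $0<\alpha<1$. This holds even when the tides are almost periodic and the attention times almost equal. For $m\ge2$, the worst-case gap of the configuration relaxation is also $\sqrt{n/m}$ ships, up to factors polylogarithmic in $n$. For one berth, exactly periodic tides admit a makespan error of $O(\log n)$ periods, whereas with irregular tides and arrival times it is NP-hard to distinguish zero from $n^{1-\varepsilon}$ late ships.

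*Keywords:* berth allocation problem; tides; integrality gap; additive approximation; discrepancy

## 1. Introduction

A port operator has to decide where and when each incoming ship is served. This is the *berth allocation problem*, whose many variants are surveyed in [2]. In a tidal port, a large ship can reach or leave its berth only while the water is deep enough [8, 19]. Marenco [14] isolated this restriction in the *berth allocation problem with tides* (BAPT). He asked how far an integer programming model for it can be strengthened, and found several families of facets that involve the tide variables. Behind this question lies a more basic one: how close to the optimum can any tractable relaxation, or any efficient algorithm, get?

Earlier results leave this open. Algorithms for job interval selection [6] lose a constant fraction of the jobs, and so do recent algorithms for jobs with one time window each [5]. Forbidden start and completion times on one machine are studied in [16, 17], but there a job cannot prolong its stay. The closest techniques come from bin packing. Its configuration relaxation has an additive gap of $O(\log n)$ bins [11], and this gap was only recently shown to be unbounded [7, 15]. The rounding theorem of Eisenbrand, Pálvölgyi and Rothvoß [9, Theorem 8] can be applied to whole berth schedules. If each of them holds at most $q$ ships, it gives an error of $O(q\log n)$ ships, which says nothing for a port with few berths.

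We show that the correct error is the square root of the number of ships per berth, up to lower-order factors. Section 2 states the problem and its configuration relaxation. Section 3 rounds this relaxation with a loss of $O(\sqrt{n/m}\,\log^2 n+\log^3 n)$ ships. The main idea is that all berth schedules can be cut at a common time and reconnected at a total cost of only $O(\log n)$ ships. Section 4 shows that the exponent $1/2$ cannot be improved for this relaxation when $m\geq 2$, nor by any polynomial-time method unless P = NP. Section 5 treats periodic tides and arrival times on one berth.

## 2. The problem and its configuration relaxation

An instance of BAPT has $n$ ships with attention times $a_1\ge\dots\ge a_n>0$, $m$ identical berths, and $p$ high-tide periods $[s_t,e_t]$, called *tides*, with $s_t<e_t<s_{t+1}$. The data are rational, and we assume $n\ge2$ and $m\le n$. Let $W$ be the union of the tides, and let $G$ be the longest gap between consecutive tides ($G=0$ if $p=1$).

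A *slot* is an interval $[l,r)$ with $l<r$ and $l,r\in W$. It can hold ship $i$ if $r-l\ge a_i$. A schedule gives each ship a berth and a slot that can hold it, so that the slots on each berth are disjoint. The minimum makespan is denoted by $z^*$. Given a deadline $z\ge s_1$, we also consider schedules for subsets of the ships. A ship is *late* if it is not finished by time $z$.

Let $\mathcal S(z)$ be the family of sets of ships that one berth can finish by time $z$. The *configuration relaxation* is

$$
\sum_{S\in\mathcal S(z)}\lambda_S=m,\qquad \sum_{S\in\mathcal S(z):\,i\in S}\lambda_S=1\quad(i=1,\dots,n),\qquad \lambda\ge0. \tag{1}
$$

This system is feasible whenever $z\ge z^*$. It uses the exact convex hull of the ship sets of one berth, so it includes every valid inequality on the assignment variables of a single berth.

It is convenient to choose the slots before the ships. A *plan* is a finite set of disjoint slots, and a *$k$-layout* is a list of $k$ plans. For any collection $X$ of slots, let $\nu_X(a)$ be the number of its slots of length at least $a$, counted with multiplicity. Suppose that an $m$-layout $Y$ and an integer $d\ge 0$ satisfy

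$$
\nu_Y(a_i)\ge i-d\qquad(i=1,\dots,n). \tag{2}
$$

Then $Y$ serves all but at most $d$ ships: give each ship $i>d$ the $(i-d)$-th longest slot.

## 3. Rounding the relaxation

Define
$$
D=\min\Big\{n,\ \Big\lceil c_0\big(\sqrt{n/m}\,\log^2n+\log^3n\big)\Big\rceil\Big\},
$$
where $c_0$ is a sufficiently large absolute constant. Logarithms are in base 2.

**Theorem 1.** *Given an instance and a deadline $z$, a deterministic polynomial-time algorithm either correctly reports that (1) is infeasible, or finds a schedule on $m$ berths with at most $D$ late ships. If every attention time exceeds the length of every tide, the bound $D$ can be replaced by $O(\sqrt p\,\log n)$.*

We first build a layout for many copies of the port and then halve it repeatedly, following the scheme of [13]. The first step uses Blackwell's approachability argument [3]. Let $\kappa$ be the least power of two with $\kappa\ge n^4$.

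**Proposition 1.** *In polynomial time one can either conclude that (1) is infeasible, or find a $\kappa m$-layout $X$ with at most $\kappa n$ slots such that $\nu_X(a_i)\ge\kappa(i-1)$ for all $i$. Every slot of $X$ ends by $z$ and has length in $[a_n,a_1+G]$.*

*Proof.* Consider plans $\pi$ with at most $n$ slots, all ending by $z$. Define $v(\pi)\in\mathbb Z^n$ by $v(\pi)_i=m\nu_\pi(a_i)-i$, so that $\|v(\pi)\|^2\le m^2n^3$. If $\lambda$ solves (1) and the plan $\pi_S$ serves $S$, then
$$
\sum_S\lambda_S\,\nu_{\pi_S}(a_i)\ge\sum_S\lambda_S\,|S\cap\{1,\dots,i\}|=i .
$$
In this case, for every $y\ge0$ some plan has $y\cdot v(\pi)\ge0$.

Let $y\ge0$ be integral and polynomially bounded. To maximize $y\cdot v(\pi)$ we have to maximize the profit $\sum_i y_i\nu_\pi(a_i)$. Give ship $j$ the profit $c_j=\sum_{i:a_i\le a_j}y_i$, and consider sequences of at most $n$ ships, with repetitions allowed. A plan yields a sequence of equal profit, by placing in each slot the longest ship it can hold, if any. Conversely, a sequence finished by $z$ yields a plan of at least its profit.

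Put $\operatorname{next}(t)=\min\{w\in W:w\ge t\}$, with $\min\emptyset=\infty$. The earliest finishing time $F(k,c)$ of a sequence of $k$ ships with profit $c$ satisfies
$$
F(0,0)=s_1,\qquad F(k,c)=\min_j\ \operatorname{next}\big(F(k-1,c-c_j)+a_j\big),
$$
where impossible states have value $\infty$. This recursion finds an optimal plan in polynomial time, and its slot lengths lie in $[a_n,a_1+G]$.

Start with $y^0=0$. For $k=1,\dots,\kappa m$, find a plan $\pi_k$ maximizing $y^{k-1}\cdot v(\pi_k)$. If the maximum is negative, report infeasibility. Otherwise set $y^k=\max\{0,y^{k-1}-v(\pi_k)\}$ coordinatewise. By induction,
$$
\|y^k\|^2\le km^2n^3\qquad\text{and}\qquad y^k\ge-\sum_{j\le k}v(\pi_j).
$$
Thus the vectors $y^k$ are polynomially bounded, and $X=(\pi_1,\dots,\pi_{\kappa m})$ satisfies
$$
\nu_X(a_i)\ge\kappa i-\sqrt{\kappa mn^3}\ge\kappa(i-1).
$$
Keeping only the $\kappa n$ longest slots preserves this bound. ∎

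The halving step needs a discrepancy bound. A *word* over a finite set $V$ is a sequence of letters $+v$ or $-v$ with $v\in V$. For $\chi:V\to[-1,1]$, the letter $\pm v$ has value $\pm\chi(v)$, and $\chi(u)$ denotes the total value of a word $u$. Let $\mu(u)$ be the largest number of occurrences of one element in $u$, regardless of sign. The next proof combines the method of Bohus [4] (see also [9]) with geometric grouping in the spirit of [12].

**Proposition 2.** *Let $w_1,w_2$ be words over $V$, and let $L\ge1+\log|V|$. For $j=1,2$, let $h_j,\Lambda_j$ be positive integers with $\mu(w_j)\le2^{\Lambda_j-1}h_j$. In polynomial time one can find $\chi:V\to\{-1,1\}$ such that every prefix $u$ of $w_j$ satisfies*
$$
|\chi(u)|\le32\,\Lambda_jL\max\{h_j,\mu(u)\}.
$$

*Proof.* Start with $\chi=0$, and call $v$ *free* while $|\chi(v)|<1$. Consider a round that begins with $f\ge1$ free elements. We treat both words in the same way and omit the index $j$.

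Delete the letters whose elements are not free. The reduced word has length at most $2^{\Lambda-1}fh$. Its positions $1,\dots,fh$ form level 0, and for $1\le k<\Lambda$ its positions in $(2^{k-1}fh,2^kfh]$ form level $k$. In level $k$, mark the positions that are multiples of $4\Lambda2^kh$. Each level has at most $f/(4\Lambda)$ marks, so the two words have at most $f/2$ marks in total.

Consider the points of $[-1,1]^f$ at which every reduced prefix ending in a mark keeps its current value. Move the free coordinates of $\chi$ to a vertex of this polytope. At most $f/2$ of them remain free, so there are at most $L$ rounds.

Let $u$ be a prefix whose reduced version is nonempty and ends in level $k$. The number of its reduced letters after its last mark, or from its beginning if it has no mark, is less than
$$
\sum_{i\le k}4\Lambda2^ih<8\Lambda2^kh.
$$
If $k\ge1$, then $\mu(u)>2^{k-1}h$, because more than $2^{k-1}fh$ letters come from $f$ elements. In all cases, the number above is at most $16\Lambda\max\{h,\mu(u)\}$. Each of these letters changes value by at most 2. Summing over the rounds gives the bound.

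In each round, the common denominator of $\chi$ is multiplied by a subdeterminant of the integral constraint matrix. Hence all numbers have polynomial size. ∎

The following statement is the core of the algorithm.

**Proposition 3.** *Let $k,q$ be positive integers, let $X$ be a $2k$-layout with at most $2kq$ slots, and put $L=\lceil\log(4k^2q)\rceil$. In time polynomial in $k$, $q$ and the size of $X$, one can find a $k$-layout $Y$ with at most $kq$ slots, each a copy of a slot of $X$, such that*
$$
\nu_Y(a)\ge\tfrac12\nu_X(a)-O(\sqrt q\,L^2+L^3)\qquad\text{for all }a.
$$
*If no slot of $X$ has both ends in the same tide, the error can be replaced by $O(\sqrt p\,L)$.*

*Proof.* We cut the plans into pieces, select half of the pieces, repair the selection, and join the pieces again.

*Cutting.* Put $h=\lceil\sqrt q/L\rceil$. Sort all slots by starting time, and divide them into $P\le\lceil q/h\rceil$ consecutive *epochs* of at most $2kh$ slots each. For $g<P$, let $\theta_g$ be the first starting time in epoch $g+1$.

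The *piece* $(j,g)$ consists of the slots of plan $j$ in epoch $g$, and may be empty. For $g<P$, let $b_{jg}$ be the maximum of $\theta_g$ and the ends of the slots of plan $j$ in epochs $1,\dots,g$. We call $b_{jg}$ both the *exit time* of $(j,g)$ and the *entry time* of $(j,g+1)$. The slots of a piece lie between its entry and exit times, and $b_{jg}$ is nondecreasing in $g$.

*Selecting.* In each epoch, sort the $2k$ pieces by their number of slots and pair them consecutively. Let $V$ be the set of all pairs, and name the two pieces of a pair $v$ by the letters $+v$ and $-v$. A map $\chi:V\to\{-1,1\}$ selects the pieces of value $+1$, which gives exactly $k$ pieces per epoch.

Call a piece *light* if it has at most $2h$ slots. Each epoch has at least $k+1$ light pieces, and hence at least $k/2$ pairs of light pieces. So at least $k/2$ selected pieces in each epoch are light.

To form $w_1$, list all slots by nonincreasing length and replace each by the name of its piece. Then $\mu(w_1)\le2kh$. We take $h_1=h$ and $\Lambda_1=\Lambda:=\lceil\log 4k\rceil\le L$.

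To form $w_2$, write two lists for each $g<P$. The first names the pieces $(j,g)$ and the second names the pieces $(j,g+1)$, both in nondecreasing order of $b_{jg}$. Concatenate all these lists. Then $\mu(w_2)\le4$, and we take $h_2=4$ and $\Lambda_2=1$.

Apply Proposition 2. Each complete list in $w_2$ has value zero, so each prefix of a list has absolute value at most $128L$. Therefore, for every $g<P$ and every time $t$, the selected pieces satisfy
$$
\big|\#\{\text{exit times}\le t\text{ in epoch }g\}-\#\{\text{entry times}\le t\text{ in epoch }g+1\}\big|\le128L. \tag{3}
$$
Indeed, both counts are within $64L$ of $\frac12\#\{j:b_{jg}\le t\}$.

Let $\gamma(a)$ be the largest number of slots of length at least $a$ in one piece. The slots of length at least $a$ form a prefix $u$ of $w_1$ with $\mu(u)\le2\gamma(a)$. With $\beta=32\Lambda L$, the selection $Z$ therefore satisfies
$$
\nu_Z(a)\ge\tfrac12\nu_X(a)-\beta\max\{h,\gamma(a)\}. \tag{4}
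$$

*Repairing.* The error in (4) is large only if some piece has many long slots, and copies of such a piece can then make up the deficit. Put $R=2\beta\Lambda=O(L^3)$. We claim that, after replacing at most $R$ selected pieces by pieces of the same epochs,
$$
\nu_Z(a)\ge\tfrac12\nu_X(a)-O(hL^3)\qquad\text{for all }a. \tag{5}
$$

Suppose first that $k<2R=128\Lambda^2L$. Since $\Lambda^2=O(\sqrt k)$, we have $k=O(L^2)$, and hence $\Lambda^3=O(L)$. As $\gamma(a)\le2kh$, the error in (4) is at most $2\beta kh=O(h\Lambda^3L^2)=O(hL^3)$. No replacement is needed.

Now suppose that $k\ge2R$. For each $i\in\{0,\dots,\Lambda-1\}$, consider the pieces with at least $2^ih$ slots, if there are any. Let $Q_i$ be one whose $(2^ih)$-th longest slot is as long as possible. In the epoch of $Q_i$, replace $2\beta$ of the originally selected light pieces by copies of $Q_i$. There are enough light pieces, since at most $R\le k/2$ are replaced in total. At most $2hR$ slots are removed.

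If $\gamma(a)\ge h$, choose $i$ with $2^ih\le\gamma(a)<2^{i+1}h$. Then $i\le\Lambda-1$, and $Q_i$ has at least $2^ih>\gamma(a)/2$ slots of length at least $a$. Its copies add at least $\beta\gamma(a)$ such slots. The error is thus at most $\beta h+2hR$ for every $a$, which proves (5).

*Joining.* Let $R_g$ be the number of replacements in epoch $g$. After the repair, (3) holds with right-hand side $d_g=128L+R_g+R_{g+1}$. Hence, for $i\le k-d_g$, the $i$-th smallest exit time in epoch $g$ is at most the $(i+d_g)$-th smallest entry time in epoch $g+1$. Match the corresponding pieces. Match the remaining pieces of the two epochs arbitrarily, and call these at most $d_g$ matches *bad*.

The matchings form $k$ chains of pieces. We turn each chain into a plan, one epoch at a time. The invariant is that after epoch $g<P$ the plan ends by the exit time of its last piece.

At a match that is not bad, the plan already ends by the entry time of the next piece. At a bad match, all slots of the plan start by $\theta_g$, so at most one of them ends after $\theta_g$. We delete that slot. The plan now ends by $\theta_g$, and hence by the entry time of the next piece. In both cases we can append that piece, and the invariant is preserved because $b_{jg}$ is nondecreasing in $g$.

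At most $\sum_gd_g\le128LP+2R$ slots are deleted. Together with (5), the total error is
$$
O(LP+hL^3)=O(\sqrt q\,L^2+L^3).
$$
Finally, keep only the $kq$ longest slots. This preserves the bound because $\frac12\nu_X(a)\le kq$.

*Slots that leave their tide.* Under the last hypothesis of the proposition, a plan has at most one slot starting in each tide. Put $h=\lceil\sqrt p\rceil$ and divide the tides into blocks of at most $h$ consecutive tides. Let an epoch consist of the slots starting in one block, and discard empty epochs. Then $P\le\min\{h,2kq\}$, and each piece has at most $h$ slots. Select with $h_1=2h$ and $\Lambda_1=1$, skip the repair, and join as before. The error is $O(Lh+LP)=O(\sqrt p\,L)$. ∎

*Proof of Theorem 1.* Apply Proposition 1. If it returns a layout, apply Proposition 3 to it $\log\kappa$ times, always with $q=\lceil n/m\rceil$. Each application has $L=O(\log n)$, so its error is at most some $E=O(\sqrt{n/m}\,\log^2n+\log^3n)$. Every application halves the earlier errors. The final $m$-layout $Y$ therefore satisfies $\nu_Y(a_i)\ge i-1-2E$, and all its slots end by $z$. Now use (2).

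If every attention time exceeds the length of every tide, then no slot from Proposition 1 has both ends in one tide, and we may take $E=O(\sqrt p\,\log n)$. ∎

**Corollary 1.** *Put $\Delta=a_1+G$. The following can be found in polynomial time.*

*(a) For any deadline, a schedule whose number of late ships exceeds the minimum by at most $D$.*

*(b) For a feasible instance, a schedule that finishes all but at most $D$ ships by time $z^*$.*

*(c) For a feasible instance, a schedule of all ships with makespan at most $z^*+\Delta\lceil D/m\rceil$, provided that this value is at most $e_p$.*

*Proof.* (a) If some $k$ ships can be finished in time, so can the $k$ shortest. Apply Theorem 1 to the $k$ shortest ships and $\min\{k,m\}$ berths for every $k\ge2$, and keep the best result (the empty schedule if there is none).

(b) Scale the data to integers. Serving every ship as early as possible shows that $z^*$ is an integer in $(s_1,e_p]$. Use bisection, maintaining a lower end smaller than $z^*$ and an upper end at which Theorem 1 returned a schedule. When the ends differ by one, the upper end is at most $z^*$.

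(c) Distribute the late ships of (b) evenly among the berths and append them as early as possible. Each extends its berth's schedule by at most $\Delta$. ∎

In particular, the error in (c) is at most $\Delta$ once $m$ exceeds a suitable constant multiple of $n^{1/3}\log^{4/3}n$.

## 4. Lower bounds

Fix a rational $\eta\in(0,1/2]$. In this section tides are numbered from 0. We call an instance *$\eta$-regular* if tide $t$ is contained in $[10t,10t+\eta]$ for every $t$, and all attention times lie in $[20,20+\eta]$. Measured in hours, these gaps and attention times lie within the ranges used in the experiments of [14], although the attention times there are integers.

We reduce from Exact Cover by 3-Sets, which is NP-complete [10]. Its input is a list of $J$ triples from $U=\{1,\dots,3u\}$, and the question is whether $u$ of them cover $U$. By repeating triples we may assume $J\ge2u$. For positive integers $m$ and $K$, put
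$$
H=16uK,\qquad B=6H+1,\qquad \tau=2KJB,\qquad c_k=(6u+1)k\quad(k=1,\dots,K).
$$
The ranges $[c_k-3u,c_k+3u]$ are positive and pairwise disjoint.

*Ships.* Each ship has an integer *grade*, and there are $K$ groups of ships. For every $x\in U$, group $k$ has $H$ ships of grade $c_k+x$ and $H$ ships of grade $c_k-x$. It also has $(mJ-u)B$ ships of grade $c_k$. Thus each group has $n_0=mJB-u$ ships, and $n=Kn_0$. Since $B\le97uK$ and $u\le J/2$,
$$
KJB/2\le n/m\le KJB\le(7JK)^2. \tag{6}
$$

*Tides.* The tides are $0,\dots,4\tau$, and *step* $t$ leads from tide $t$ to tide $t+1$. Divide the first $\tau$ steps into $KJ$ consecutive *cells* of $2B$ steps, one cell $(k,S)$ for each group $k$ and each listed triple $S$. Each tide $t$ also gets a grade $g_t$. If cell $(k,S)$ begins at the even tide $t_0$, then:

- the $B$ even tides $t_0,t_0+2,\dots,t_0+2B-2$ have grade $c_k$;
- the $6H$ odd tides $t_0+1,t_0+3,\dots,t_0+2B-3$ are taken in consecutive pairs with grades $(c_k+x,c_k-x)$, using $H$ pairs for each $x\in S$.

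All other tides have grade 0. This includes the last odd tide $t_0+2B-1$ of each cell.

*Times.* Put $\xi=\eta/(1+\sum_tg_t)$, and define
$$
s_0=0,\qquad s_1=10,\qquad s_{t+2}=s_t+20+\xi g_t,\qquad e_t=s_t+\xi/2.
$$
A ship of grade $g$ has attention time $20+\xi g$. The deadline is $z=e_\tau$.

This instance is $\eta$-regular. Every stay spans at least two steps. A ship of grade $g$ can stay from tide $t$ to tide $t+2$ if and only if $g\le g_t$, and then the slot $[s_t,s_{t+2})$ holds it. Three steps suffice for any ship. Since $n/m\le\tau/2$, the instance is feasible and $z^*\le15\tau+1$.

**Proposition 4.** *If an exact cover exists, all ships can be finished by $z$. Otherwise, every schedule has at least $K$ late ships.*

*Proof.* A berth can cross cell $(k,S)$ in two ways. In the *even way* it serves $B$ ships of grade $c_k$, starting at the even tides. In the *odd way* it idles in the first and last steps, and serves all $6H$ ships with grades $c_k\pm x$, $x\in S$. Given an exact cover, let the first berth use the odd way in every cell whose triple is in the cover, and use the even way everywhere else. This serves every ship.

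Now suppose that there is no exact cover, and that some schedule has $d<K$ late ships. Remove the late ships from the schedule. A ship that starts in tide $t$ is said to *use* steps $t$ and $t+1$ of its berth. The unused steps among $0,\dots,\tau-1$ are *wasted*. Over all berths, their number is
$$
\omega=m\tau-2(n-d)=2(Ku+d).
$$
Call a scheduled ship *tight* if it spans exactly two steps, and *loose* otherwise. Each loose ship spans a wasted step, so there are at most $\omega$ loose ships. A tight ship cannot start at a tide of grade 0, so it lies within one cell.

A *run* is a maximal sequence of tight ships on one berth that start at consecutive odd tides. Each run lies within one cell. We claim that a berth with $j\ge1$ runs wastes at least $2j$ steps.

Used steps come in pairs. An odd number of steps precedes the first run and an odd number follows the last, so each of these two stretches contains a wasted step. Between two successive runs, the number of wasted steps is even. It is not zero, since otherwise the ships in between would be tight and back to back, and the two runs would be one. This proves the claim.

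There are therefore at most $\omega/2<K(u+1)$ runs. For some group $k$, the cells $(k,S)$ together contain at most $u$ runs. The triples of the cells containing these runs do not cover $U$. Let $x$ be an element that they miss, and define the nondecreasing function
$$
\varphi(g)=\mathbf 1[g\ge c_k-x]+\mathbf 1[g\ge c_k+x].
$$
It equals 0 on the grades of lower groups and 2 on those of higher groups. Moreover, $\varphi(c_k)=1$, and for $y\in U$,
$$
\varphi(c_k+y)+\varphi(c_k-y)=\begin{cases}3&\text{if }y=x,\\2&\text{otherwise.}\end{cases}
$$
Put $\sigma=2(K-k)+1$. The sum of $\varphi$ over the grades of all ships is then $\sigma n_0+H$.

We now bound this sum from above. Late and loose ships contribute at most $2(d+\omega)$. A tight ship starting in tide $t$ contributes at most $\varphi(g_t)$, and the cells of each group hold at most $mJB$ tight ships.

In the cells of group $k$, we have $\varphi(g_t)=1$ at even tides. Along a run in these cells, each complete pair of tides contributes 2, because $x$ is not in the triple of that cell. At most two tides of the run are unpaired, so the run contributes at most its length plus 2. Hence the tight ships in the cells of group $k$ contribute at most $mJB+2u$. Altogether,
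$$
\sigma n_0+H\le\sigma mJB+2u+2(d+\omega).
$$
Using $mJB=n_0+u$, $\sigma<2K$ and $d<K$, we obtain
$$
H<2Ku+2u+4Ku+6K\le14Ku,
$$
which contradicts $H=16Ku$. ∎

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$ and $\eta$. Let $m$ be any fixed positive integer, or let $m=\Theta(n^\alpha)$ for a fixed rational $\alpha\in(0,1)$. Given a feasible $\eta$-regular instance and a deadline $z$, it is NP-hard to distinguish between the following cases:*

*(i) all ships can be finished by $z$;*

*(ii) every schedule has more than $(n/m)^{1/2-\varepsilon}$ late ships, and $z^*>z+\frac1m(n/m)^{1/2-\varepsilon}$.*

*Proof.* Take $K=(7J)^{\lceil1/\varepsilon\rceil}$. By (6), $n/m\le K^{2+2\varepsilon}$, so $(n/m)^{1/2-\varepsilon}<K$. When $m$ is not fixed, take $m=\lceil(KJB)^{\alpha/(1-\alpha)}\rceil$, which is $\Theta(n^\alpha)$ by (6). The construction has polynomial size, and Proposition 4 gives the claims about late ships.

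If there is no exact cover, then in any complete schedule some berth finishes at least $\lceil K/m\rceil$ ships after $z$. These ships finish in distinct tides after tide $\tau$. Hence $z^*\ge10(\tau+\lceil K/m\rceil)>z+K/m$. ∎

The constructed instances have $p=\Theta(n/m)$, so the exponent of $p$ in Theorem 1 is also best possible unless P = NP. They have $\Delta\le31$ and $\lceil D/m\rceil\le\tau/2$, so they also satisfy the proviso of Corollary 1(c). Combining that corollary with Theorem 2 gives the exponent of the makespan error.

**Corollary 2.** *Fix a rational $\alpha\in[0,1/3)$. Consider feasible instances with $m=\Theta(n^\alpha)$ and $\Delta\le31$ that satisfy the proviso of Corollary 1(c). An additive makespan error of $O(n^{(1-3\alpha)/2}\log^2n)$ can be attained in polynomial time. Unless P = NP, an error of $n^{(1-3\alpha)/2-\varepsilon}$ cannot, for any $\varepsilon>0$.*

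Theorem 2 also applies to estimating $z^*$. Thus, unless P = NP, no polynomial-time separable family of valid inequalities reduces the worst-case additive gap of the formulation in [14] to $\frac1m(n/m)^{1/2-\varepsilon}$. For the configuration relaxation, no complexity assumption is needed.

**Theorem 3.** *For every $m\ge2$ and every $\eta$, there are $\eta$-regular instances with arbitrarily large $n$, and deadlines $z$, such that (1) is feasible but every schedule has at least $\frac1{28}\sqrt{n/m}$ late ships.*

*Proof.* Let $U$ be the six edges of the complete graph on four vertices, and let the triples be the four stars. Then $u=2$ and $J=4$. Any two stars meet, so there is no exact cover. By Proposition 4 and (6), every schedule has at least $K\ge\frac1{28}\sqrt{n/m}$ late ships.

Each group has $(4m-2)B$ ships of grade $c_k$. Divide them into two parts of size $3B$ and $m-2$ parts of size $4B$. For each star $S$, form a set $A_S$ that contains, from every group, all ships of grades $c_k\pm x$ with $x\in S$ and one part of size $3B$. Two of the stars use the first such part, and the other two use the second.

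One berth can serve $A_S$ by crossing the cells of $S$ in the odd way and all other cells in the even way. The parts of size $4B$ form $m-2$ further sets, each with one part per group, and each of these is served by crossing all cells in the even way. Give weight $1/2$ to each $A_S$ and weight 1 to each further set. Every edge lies in exactly two stars, so these weights solve (1). ∎

By Theorems 1 and 3, for $m\ge2$ the worst-case gap of (1) is $\sqrt{n/m}$ ships, up to factors polylogarithmic in $n$.

## 5. Periodic tides and arrival times

The hard instances above are arbitrarily close to periodic. For one berth, exact periodicity reduces the makespan error from a square root to a logarithm. The last step of the proof is a circular sequencing argument of the kind used in drum scheduling [18].

**Theorem 4.** *Let $m=1$, and let the tides be $[j\Pi,j\Pi+w]$ for all integers $j\ge0$, where $0<w<\Pi$. A schedule with makespan at most $z^*+O(\Pi\log n)$ can be found in polynomial time.*

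*Proof.* We have $\operatorname{next}(t+\Pi)=\operatorname{next}(t)+\Pi$ for $t\geq 0$. So subtracting $\Pi$ from an attention time larger than $\Pi$ lowers the makespan of every ship order by exactly $\Pi$. We may therefore assume $a_1\le\Pi$, and then $z^*\le n\Pi$.

Apply Proposition 1 with $z=b\Pi$ for $b=1,2,\dots$, until it returns a layout. At that point $b\le\lceil z^*/\Pi\rceil$, and all slots are shorter than $2\Pi$.

Wrap the slots around a circle of length $\Pi$. The number of times that a point $\theta\in[0,\Pi)$ is covered is its *load*, which equals
$$
\sum_{[l,r)}\big(\lfloor r/\Pi\rfloor-\lfloor l/\Pi\rfloor\big)+\#\{[l,r):r\bmod\Pi>\theta\}-\#\{[l,r):l\bmod\Pi>\theta\}. \tag{7}
$$
Initially every load is at most $\kappa b$.

Treat the slots as distinct elements and write four lists. Three of them sort the slots in nonincreasing order of length, of $r\bmod\Pi$, and of $l\bmod\Pi$. The fourth contains each slot $\lfloor r/\Pi\rfloor-\lfloor l/\Pi\rfloor\le2$ times. Apply Proposition 2 to the concatenation of these lists, with all signs positive, $h_1=5$, $\Lambda_1=1$ and $w_2$ empty. Keep the slots of value $+1$.

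Each prefix of a list is a difference of two prefixes of the concatenation. By (7), every load and every value $\nu(a)$ is therefore halved, up to an error of $O(\log n)$. After $\log\kappa$ repetitions, we have $\nu(a_i)\ge i-d$ for all $i$ and all loads are at most $b+d$, for some integer $d=O(\log n)$.

Take as vertices the point 0 and the ends of the remaining slots on the circle, and view the slots as directed arcs. Add idle arcs between consecutive vertices until the load is exactly $b+d+1$ everywhere. Every two consecutive vertices receive an idle arc, so the digraph is connected. The load is constant, so each vertex has equal indegree and outdegree.

Unroll an Euler tour that starts at 0. Each slot is translated by a multiple of $\Pi$, and we obtain one plan that ends by $(b+d+1)\Pi$. By (2), it serves all but at most $d$ ships. Each remaining ship needs one more period, so the makespan is at most $z^*+(2d+2)\Pi$. ∎

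In the other direction, Theorem 1 depends on all ships being available from the start.

**Theorem 5.** *Suppose that each ship has an arrival time before which it cannot start. For all fixed $\varepsilon>0$ and $\eta$, it is NP-hard to distinguish one-berth $\eta$-regular instances in which all ships can meet a given deadline from those in which at least $n^{1-\varepsilon}$ ships must be late.*

*Proof.* Use the construction of Section 4 with $m=1$ and with $H=32u^2$. Arrange the cells in order of decreasing $k$. The ships of group $k$ arrive at time $s_{t_0}$, where $t_0$ is the first tide of the first cell of that group. An exact cover gives a schedule without late ships, as before.

Suppose that there is no exact cover and that only $d<K/2$ ships are late. The counts in Proposition 4 still show that there are at most $\omega=2(Ku+d)$ loose ships and at most $Ku+d$ runs. The number of groups with at most $u$ runs in their cells is therefore at least
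$$
K-\frac{Ku+d}{u+1}\ge\frac K{2(u+1)}.
$$
One of these groups, say $k$, has at most $2(u+1)(d+\omega)/K\le14u^2$ late or loose ships.

The tight ships of group $k$ lie in the cells of group $k$, because earlier cells precede their arrival and later cells have smaller grades. Define $\varphi$ as in Proposition 4, and sum it over group $k$ only. This gives
$$
n_0+H\le JB+2u+28u^2,
$$
so $H\le3u+28u^2<32u^2$, a contradiction.

At least $K/2$ ships are thus late. Since $n=O(KJ^3)$, taking $K$ to be a sufficiently large fixed power of $J$ gives $K/2\ge n^{1-\varepsilon}$. ∎

## 6. Concluding remarks

For BAPT with identical berths and no arrival times, the number of late ships that a polynomial-time algorithm must accept grows like the square root of the number of ships per berth, unless P = NP. The configuration relaxation already attains this exponent. Further valid inequalities can help on particular instances, as the experiments in [14] show, but under the same assumption no polynomial-time separable family improves the exponent.

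The exact power of the logarithm in Theorem 1 remains open. The algorithm was also not designed for speed, since it starts from about $n^4m$ plans. It would be useful to test whether cutting and joining the plans produced by column generation gives a good heuristic on real tide tables.
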